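# Localized $\mathcal V$-Information Growth: Sharp Confidence Bounds With and Without Progressiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal V$-information measures how well a label $Y$ can be predicted from $X$ within a predictive family $\mathcal V$. Ghosh and Motani (2025) estimate it by $\mathcal V$-Information Growth (VI-Growth), the fit to the data minus the fit to independent labels. For P-progressive families with log-loss at most $B$, they show that VI-Growth exceeds the true value by at most $2B\sqrt{\log(1/\delta)/m}$. We reduce this error to order $B\sqrt{\hat J\log(e/\delta)/m}$ for a fixed label distribution. For neural networks, $\hat J$ is the sum of the two fits whose difference is VI-Growth, and a version of the bound holds for every bounded family. For independent variables and a regular family with $d$ parameters, the rate improves from $1/\sqrt m$ to $\sqrt{d\log m}/m$. We then remove P-progressiveness, which can fail even for logistic regression, at the price of one additional term. Matching examples show that both the new rate and the additional term have optimal order. The lower confidence bounds extend to shuffled labels and, under label smoothing, to unbounded losses.

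## 1 INTRODUCTION

Estimating the information shared by two random variables from $m$ samples requires some restriction on how they may be related. $\mathcal V$-information (Xu et al., 2020) makes the restriction explicit through a family $\mathcal V$ of predictors. Its plug-in estimate is biased upward by overfitting, and the error bound of Xu et al. accordingly contains a Rademacher complexity.

Ghosh and Motani (2025) subtract from the plug-in estimate its value on a sample with independent labels. Their main theorem says that the resulting VI-Growth satisfies, with probability at least $1-\delta$,
$$I_{\mathcal V}\ \ge\ \widehat{IG}_{\mathcal V}-2B\sqrt{\frac{\log(1/\delta)}{m}}.\tag{1}$$
To our knowledge, this remains the best guarantee for VI-Growth. It has no complexity term. However, its error stays at $m^{-1/2}$ even when both fits are much smaller than that. It also assumes that $\mathcal V$ is P-progressive, a condition on the unknown distribution.

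Faster rates are known for related quantities. The closest result is that of Boucheron and Massart (2011), who prove Bernstein-type concentration of the excess empirical risk under margin and complexity conditions. See also van de Geer and Wainwright (2017). Chardon et al. (2026) determine the worst-case quantiles of the uncentered likelihood ratio in logistic regression. Our localization argument follows the fixed-point method of Bartlett et al. (2005). The idea that a fit to artificial noise reveals local complexity appears in offset Rademacher processes (Liang et al., 2015) and in wild refitting (Wainwright, 2025).

Here we show that the two fits computed for VI-Growth also control its error. This requires no margin condition, entropy bound or correct specification.

**Contributions:**

1. We sharpen (1) by a factor of order $\sqrt{\hat J}$, where $\hat J$ is computed from the data (Theorem 1).
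2. We give lower confidence bounds for $\mathcal V$-information and for mutual information (MI) without P-progressiveness (Theorem 2).
3. We extend these bounds to shuffled labels, which are used in practice but are not covered by (1), and to smoothed unbounded families (Theorem 3 and Corollary 3.1).
4. We show that the error terms have optimal order (Theorem 4).

## 2 BACKGROUND

### 2.1 $\mathcal V$-Information and VI-Growth

Let $(X,Y)\sim P$, where $Y$ takes $c\ge2$ values. Write $q=P_Y$, $\pi=\min_y q(y)>0$ and $Q=P_XP_Y$. A sample is $S=(z_1,\dots,z_m)$ with $z_i=(x_i,y_i)$. Logarithms are natural, and $\delta\in(0,1)$.

**Definition 1 (Predictive Family; Xu et al., 2020).** A predictive family is a set $\mathcal V$ of maps $f$ from $\mathcal X\cup\{\varnothing\}$ to label distributions. Every distribution in the range of a member must also occur as a constant member.

**Definition 2 ($\mathcal V$-Information).**
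$$I_{\mathcal V}=\inf_{f\in\mathcal V}\mathbb E[-\log f[\varnothing](Y)]-\inf_{f\in\mathcal V}\mathbb E[-\log f[X](Y)].$$
Replacing $P$ by the empirical law of $S$ gives $\hat I_{\mathcal V}(S)$. Both quantities are nonnegative.

**Definition 3 (VI-Growth; Ghosh and Motani, 2025).** For independent $S\sim P^m$ and $S'\sim Q^m$, let
$$\widehat{IG}_{\mathcal V}=\hat I_{\mathcal V}(S)-\hat I_{\mathcal V}(S'),\qquad IG^m_{\mathcal V}=\mathbb E\,\widehat{IG}_{\mathcal V}.$$
For $\mathcal V_1\subset\dots\subset\mathcal V_k=\mathcal V$, the ordered VI-Growth is $\max_j\widehat{IG}_{\mathcal V_j}$.

### 2.2 Assumptions

Unless stated otherwise, we assume:

(i) **Bounded loss:** $\log f[x](y)\ge-B$ for all $f\in\mathcal V$, $x\in\mathcal X\cup\{\varnothing\}$ and $y$.

(ii) **Marginal predictor:** the constant predictor $q$ belongs to $\mathcal V$.

Condition (ii) weakens the null-completeness assumption of Ghosh and Motani. Together, the two conditions give $B\ge\log(1/\pi)\ge\log2$. For measurability, every family is assumed to consist of pointwise limits of a countable subfamily.

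**Definition 4 (Conservative Family).** $\mathcal V$ is conservative at $m$ if $IG^m_{\mathcal V}\le I_{\mathcal V}$.

**Remark 1.** P-progressiveness means that $IG^m_{\mathcal V}$ is nondecreasing in $m$. Ghosh and Motani combine it with $IG^m_{\mathcal V}\to I_{\mathcal V}$ to deduce conservativeness, which is all that their proof of (1) uses. A result for conservative families therefore covers their setting.

## 3 THE PROPOSED ERROR TERM

### 3.1 Motivation

1. **Worst-case fluctuation:** The proof of (1) allows every observation to move the fit by order $B/m$. This is pessimistic when the fitted predictor is close to $q$. Conversely, if a predictor far from $q$ is competitive, shrinking its logits toward $q$ produces a large fit. The observed fit should therefore bound the variance.

2. **Unequal overfitting:** A family can overfit the true labels more than the independent ones, in which case subtraction leaves a positive bias. This bias should be small if $P$ is close to $Q$, or if the family fits noise poorly.

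### 3.2 Total Fit

**Definition 5 (Tempering Cover).** For $f\in\mathcal V$ and $x\in\mathcal X$, let
$$f^{(\beta)}[x](y)\ \propto\ q(y)^{1-\beta}f[x](y)^\beta .$$
A predictive family $\mathcal W\supseteq\mathcal V$ is a cover of $\mathcal V$ if, for all $f\in\mathcal V$ and $|\beta|\le1/(2B)$, it contains a predictor equal to $f^{(\beta)}$ on $\mathcal X$.

**Definition 6 (Noise Fit and Total Fit).** Given a cover $\mathcal W$, let
$$\hat N=\hat I_{\mathcal W}(S'),\qquad \hat J=\hat I_{\mathcal W}(S)+\hat I_{\mathcal W}(S').$$

**Remark 2.** Every family has a cover that does not require knowing $q$: add a trainable logit scale and bias vector. A softmax network with a free affine last layer already has these parameters. Moreover, $f^{(\beta)}\ge\pi/e$ by **P1** below. Hence, when $B\ge\log(e/\pi)$, the networks of a given architecture that satisfy (i) form their own cover, and $\hat J$ needs no extra training.

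## 4 THEORETICAL RESULTS

### 4.1 Properties of the Scores

Let $\mathbb E_q$ average over $y\sim q$ with $x$ fixed, and let $\operatorname{osc}$ denote maximum minus minimum over $y$. Define
$$h_f(x,y)=\frac1{2B}\log\frac{f[x](y)}{q(y)},\qquad u_f=h_f-\mathbb E_qh_f,\qquad \mathcal U=\{\lambda u_f:f\in\mathcal V,\ |\lambda|\le1\}.$$
For $u\in\mathcal U$, put $v_u(x)=\mathbb E_qu(x,\cdot)^2$. For a sample with label frequencies $\hat q$, put
$$Z(S)=\sup_{f\in\mathcal V}\sum_ih_f(z_i),\qquad K(S)=m\,\mathrm{KL}(\hat q\,\|\,q).$$

**P1 (Range)** $|u(x,y)|\le\operatorname{osc}u(x,\cdot)\le\min\{1,\sqrt{2v_u(x)/\pi}\}$, and $|h_f(x,y)|\le\operatorname{osc}u_f(x,\cdot)$.

**P2 (Curvature)** $h_f\le u_f-v_{u_f}/2$.

**P3 (Increments)** $|h_f-h_{f'}|\le\pi^{-1}\mathbb E_q|u_f-u_{f'}|$ and $|v_u-v_{u'}|\le2\,\mathbb E_q|u-u'|$.

**P4 (Tempering)** For every sample and every $u\in\mathcal U$,
$$m\hat I_{\mathcal W}(S)+K(S)\ge\sum_i\big(u(z_i)-v_u(x_i)\big).$$

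**P5 (Representation)** For every sample, $2BZ(S)-K(S)\le m\hat I_{\mathcal V}(S)\le2BZ(S)$. Also,
$$m\,IG^m_{\mathcal V}=2B(\mathbb E_PZ-\mathbb E_QZ),\qquad I_{\mathcal V}=2B\sup_f\mathbb E_Ph_f.$$

### 4.2 Relation to $\mathcal V$-Information and MI

Throughout, $C\ge2$ is a sufficiently large absolute constant, and
$$\tau=\frac{\log(e/\delta)}{\pi m},\qquad \mathcal E(x)=CB\sqrt{(\hat J+x)\,x}.$$

**Theorem 1.** *With probability at least $1-\delta$, we have $|\widehat{IG}_{\mathcal V}-IG^m_{\mathcal V}|\le\mathcal E(\tau)$. If $\mathcal V$ is conservative at $m$, then on this event*
$$I_{\mathcal V}\ge\widehat{IG}_{\mathcal V}-\mathcal E(\tau).\tag{2}$$
*If $\mathcal V$ is also its own cover, then*
$$I_{\mathcal V}\ \ge\ \widehat{IG}_{\mathcal V}-CB\sqrt{\frac{2\big(\hat I_{\mathcal V}(S)+\hat I_{\mathcal V}(S')\big)\log(e/\delta)}{\pi m}}.\tag{3}$$

The first consequence concerns ordered VI-Growth.

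**Corollary 1.1.** *Let $\mathcal V_1\subset\dots\subset\mathcal V_k=\mathcal V$ satisfy (i) and (ii) and be conservative at $m$. With probability at least $1-\delta$,*
$$I_{\mathcal V}\ge\max_j\widehat{IG}_{\mathcal V_j}-\mathcal E\Big(\frac{\log(ek/\delta)}{\pi m}\Big).$$

The second is a faster rate under independence. It involves the minimax coding regret (Shtarkov, 1987),
$$R_m=\sup_{x_1,\dots,x_m}\log\sum_{y_1,\dots,y_m}\sup_{f\in\mathcal W}\prod_if[x_i](y_i).$$

**Corollary 1.2.** *If $X$ and $Y$ are independent, then with probability at least $1-\delta$,*
$$|\widehat{IG}_{\mathcal V}|\le C'B\sqrt{(R_m/m+\tau)\,\tau},$$
*where $C'$ is an absolute constant.*

**Remark 3.** Suppose the log-probabilities of $\mathcal W$ are uniformly Lipschitz in $d$ bounded parameters. A $1/m$-net then gives $R_m=O(d\log m)$. For fixed $B,\pi,\delta$, the rate in Corollary 1.2 is thus $\sqrt{d\log m}/m$, against $1/\sqrt m$ from (1). For any family we have $\hat J\le2\log(1/\pi)$, so at fixed $B,\pi,\delta$ the order of (2) is never worse than that of (1).

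We next drop conservativeness, and with it P-progressiveness.

**Theorem 2.** *Assume only (i) and (ii). With probability at least $1-\delta$, both of the following hold:*
$$\widehat{IG}_{\mathcal V}\le\mathcal E\big(\tau+I(X;Y)/\pi\big),\tag{4}$$
$$\widehat{IG}_{\mathcal V}\le\hat I_{\mathcal V}(S)\le I_{\mathcal V}+\pi^{-1}\mathcal E(\tau+\hat N).\tag{5}$$

**Remark 4.** Since $I_{\mathcal V}\ge0$, Theorem 2 shows that, up to factors of $\pi$, inequality (2) holds for *every* distribution once $\tau$ is replaced by $\tau+\min\{I(X;Y),\hat N\}$. When $\mathcal W=\mathcal V$, we have $\widehat{IG}_{\mathcal V}\le\hat J$, and solving (4) gives a lower confidence bound for MI (with $0/0=0$):
$$I(X;Y)\ \ge\ \frac{\pi\,(\widehat{IG}_{\mathcal V})_+^2}{2C^2B^2\hat J}-\frac{\log(e/\delta)}m .$$

### 4.3 Shuffled Labels and Unbounded Losses

In practice, $S'$ is obtained by permuting the labels of $S$ uniformly at random. For dependent $X$ and $Y$, this sample need not have law $Q^m$.

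**Theorem 3.** *Let $S'$ be the shuffled sample, and redefine $\tau=(c+\log(e/\delta))/(\pi m)$. Keep $IG^m_{\mathcal V}$ as in Definition 3. Then (2)–(5) hold, under their respective hypotheses, with probability at least $1-\delta$.*

**Corollary 3.1.** *Let $m\ge1/\pi$. Replace (i) by the condition that $(mf+1/c)/(m+1)\in\mathcal V$ whenever $f\in\mathcal V$. Then Theorems 1–3 hold with $B=\log(c(m+1))$, where $\mathcal W$ is a cover of $\{f\in\mathcal V:\log f\ge-B\}$.*

## 5 EXAMPLES

### 5.1 Failure of P-Progressiveness

Let $X$ be uniform on $\{-1,1\}^2$, and let $Y$ be the product of its coordinates. Let $\mathcal V$ be affine logistic regression subject to (i), with $B>\log2$. The population loss is convex and has zero gradient at the origin, so $I_{\mathcal V}=0$.

For $m=2$, the empirical information equals $\gamma=\log(2(1-e^{-B}))>0$ if both the inputs and the labels differ, and it equals zero otherwise. That event has probability $1/2$ under $P$ and $3/8$ under $Q$. Hence $IG^2_{\mathcal V}=\gamma/8>I_{\mathcal V}$. Since the sample space is finite, $IG^m_{\mathcal V}\to0$. This family is therefore not P-progressive.

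### 5.2 Tightness

**Theorem 4.** *Fix $B\ge2$ and $0<\varepsilon\le e^{-B}/2$. Let $p=p_m\in(0,1/2]$ satisfy $mp\to\infty$. In each of (a)–(c), there is a sequence of distributions with uniform binary labels, and of families $\mathcal V=\mathcal W$ satisfying (i) and (ii), with the stated property. In each case $\hat J/p$ converges in probability to a point of $[0.5,1.4)$.*

*(a) $X$ and $Y$ are independent. For every fixed $\delta$ below an absolute constant,*
$$\liminf_m\Pr\Big(\widehat{IG}_{\mathcal V}-I_{\mathcal V}\ge\tfrac B5\sqrt{\hat J\log(1/\delta)/m}\Big)>\delta .$$

*(b) $0<I(X;Y)\le8p\varepsilon^2$ and, with probability tending to one,*
$$\widehat{IG}_{\mathcal V}-I_{\mathcal V}\ge\tfrac B5\sqrt{\hat J\,I(X;Y)}.$$

*(c) With probability tending to one, $0<\hat N\le5p\varepsilon^2$ and*
$$\widehat{IG}_{\mathcal V}-I_{\mathcal V}\ge\tfrac B5\sqrt{\hat J\hat N}.$$

*(d) For each $\pi\in[e^{-B},1/2)$, there are independent $X,Y$ and a sequence of families satisfying (i) and (ii) such that $\sqrt m\,\widehat{IG}_{\mathcal V}$ has a centered normal limit with standard deviation at least $B/3$. For every cover, $\hat J\le2\pi\log(e/\pi)+o_P(1)$.*

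**Remark 5.** Independence implies P-progressiveness, so (a) shows that (3) is sharp in the setting of (1), at every level $1/m\ll\hat J\lesssim1$. Parts (b) and (c) match the additional terms in (4) and (5). With $p$ fixed, they also show that (1) can fail with probability tending to one if P-progressiveness is simply omitted. Part (d) shows that the factor $1/\pi$ in Theorem 1 is necessary up to $\log(e/\pi)$.

## 6 REFLECTIONS

The difference of the two fits estimates $\mathcal V$-information, and their sum controls the error. Without P-progressiveness, the worst-case extra bias at a fixed label distribution has order $B\sqrt{\hat J\min\{I(X;Y),\hat N\}}$ in the regimes of Theorem 4.

There are some limitations. We have not computed $C$, and the proof gives a large value. The gain over (1) is in order, when $\hat J/\pi$ is small. When $\hat J$ is of constant order, Theorem 4(a) rules out such a gain. For conservative families, one can use the better of (1) and (2), each at level $\delta/2$. We do not claim optimal dependence on $\pi$ in Theorem 2. Finally, as in (1), the results concern exact minimization of the empirical loss.

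## A Summary of Supplementary Materials

Appendix B proves the properties, Appendix C the upper bounds, and Appendix D their tightness. We write $\lesssim$ for inequality up to an absolute constant. In Appendices B and C, we replace the bounded family $\mathcal V$ by a countable dense subfamily containing $q$. This changes none of the information quantities.

Besides symmetrization, we use the following known results.

**F1** (Talagrand, 1996, Theorem 1.4). Let $F=\sup_g\sum_ig(z_i)$, where the $z_i$ are independent and $g$ ranges over countably many functions with $|g|\le1$, not necessarily centered. Let $V\ge\mathbb E\sup_g\sum_ig(z_i)^2$. For an absolute constant $A_0$,
$$\Pr(|F-\mathbb EF|\ge a)\le A_0\exp\Big(-\frac a{A_0}\log\Big(1+\frac aV\Big)\Big).$$
Since $\log(1+x)\ge x/(1+x)$, for each $r\ge1$ we get $|F-\mathbb EF|\lesssim\sqrt{Vr}+r$ with probability at least $1-e^{-r}$.

**F2** (Agrawal, 2020, Theorem I.3). For i.i.d. labels from $q$, $\mathbb Ee^{K/2}\le2^{c-1}$. Hence $\Pr(K>2(c+r))\le e^{-r}$.

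**F3** (Hoeffding, 1963, Theorem 4). The expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement.

**F4** (Donsker–Varadhan inequality). $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^F$.

## B Proofs of the Properties

**P1.** Both $\log f$ and $\log q$ lie in $[-B,0]$. Thus $|h_f|\le1/2$ and $\operatorname{osc}u\le1$. For $y\ne y'$,
$$(u(x,y)-u(x,y'))^2\le2u(x,y)^2+2u(x,y')^2\le2v_u(x)/\pi.$$
Each of $u(x,\cdot)$ and $h_f(x,\cdot)$ takes a nonnegative and a nonpositive value. Each is therefore bounded in absolute value by its oscillation, and $\operatorname{osc}h_f=\operatorname{osc}u_f$. ∎

**P2.** Let $g=2Bh_f\ge-B$. Then $e^g-1-g\ge g^2/(2+B)$. This is clear for $g\ge0$, and for $g=-a<0$ it follows from $e^{-a}\ge(2-a)/(2+a)$. Since $\mathbb E_qe^g=1$, and $2+B\le4B$ for $B\ge\log2$,
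$$-\mathbb E_qg=\mathbb E_q(e^g-1-g)\ge\frac{\mathbb E_qg^2}{4B}\ge Bv_{u_f}.$$
Divide by $2B$ and use $h_f=u_f+\mathbb E_qh_f$. ∎

**P3.** At fixed $x$, the difference $h_f-h_{f'}$ takes a nonnegative and a nonpositive value. Hence
$$|h_f-h_{f'}|\le\operatorname{osc}(u_f-u_{f'})\le\sum_y|u_f-u_{f'}|(x,y)\le\pi^{-1}\mathbb E_q|u_f-u_{f'}|.$$
The second claim follows from $|u+u'|\le2$. ∎

**P4.** For $u=\lambda u_f$ and $\beta=\lambda/(2B)$, we have $f^{(\beta)}=qe^u/\mathbb E_qe^u$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\log(f^{(\beta)}/q)\ge u-v_u$. Every constant predictor has total loss at least $-\sum_i\log q(y_i)-K(S)$. Subtracting the total loss of $f^{(\beta)}$ gives the claim. ∎

**P5.** By definition, $m\hat I_{\mathcal V}(S)=2BZ(S)-K_{\mathcal V}(S)$, where
$$K_{\mathcal V}(S)=\sup_f\sum_i\log\frac{f[\varnothing](y_i)}{q(y_i)}\in[0,K(S)].$$
The law of $K_{\mathcal V}$ is the same under $P^m$ and $Q^m$, so it cancels in $IG^m_{\mathcal V}$. In the population, $q$ is the optimal constant, which gives the formula for $I_{\mathcal V}$. ∎

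## C Proofs of Theoretical Results

### C.1 Localization

Let $\|u\|^2=m\,\mathbb Ev_u(X)$. For $s>0$, let $\mathcal U_s=\{u\in\mathcal U:\|u\|^2\le s\}$, and define
$$M_s=\sup_{u\in\mathcal U_s}\sum_iu(z_i),\qquad D_s=\sup_{u\in\mathcal U_s}\Big|\sum_iv_u(x_i)-\|u\|^2\Big|,\qquad Z_s=\sup_{f:\,u_f\in\mathcal U_s}\sum_ih_f(z_i).$$
These suprema can be taken over countable sets. By (ii) and **P2**, $0\le Z_s\le M_s$.

For $\mu\in\{P,Q\}$, put $\omega_\mu(s)=\mathbb E_\mu M_s$. Since $\mathcal U$ is closed under shrinking,
$$\omega_\mu(s)\le\omega_\mu(s')\le\sqrt{s'/s}\;\omega_\mu(s)\qquad(s\le s').\tag{6}$$
Thus $\omega_\mu$ is continuous, and $\omega_\mu(s)/s$ is nonincreasing with limit zero.

**Lemma 1.** *We have $\mathbb ED_s\le16\,\omega_Q(s)$ and $\mathbb E_PZ_s\le mI_{\mathcal V}/(2B)+4\omega_Q(s)/\pi$.*

*Proof.* We use the contraction argument of Meir and Zhang (2003) and Maurer (2016). Let $a,\phi$ be bounded functions of an index $j$. Let $\xi$ be a bounded random function with $|\phi(j)-\phi(j')|\le\mathbb E|\xi(j)-\xi(j')|$. For an independent uniform sign $\sigma$,
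$$\begin{aligned}2\,\mathbb E\sup_j(a+\sigma\phi)&=\sup_{j,j'}\big[a(j)+a(j')+\phi(j)-\phi(j')\big]\\&\le\mathbb E\sup_{j,j'}\big[a(j)+a(j')+|\xi(j)-\xi(j')|\big]=2\,\mathbb E\sup_j(a+\sigma\xi).\end{aligned}\tag{7}$$

Let $\rho=\mathbb E_Q\sup_{\mathcal U_s}\sum_i\sigma_iu(z_i)$. Condition on the signs and split the sum according to them. The class $\mathcal U_s$ is symmetric and its members have $Q$-mean zero, so Jensen's inequality bounds the expected supremum of each part by $\omega_Q(s)$. Hence $\rho\le2\omega_Q(s)$.

Now symmetrize, condition on the sample, and apply (7) to one coordinate at a time. By **P3**, we may take $\xi=2u(x_i,Y_i')$ for $\phi=\pm v_u(x_i)$, and $\xi=u_f(x_i,Y_i')/\pi$ for $\phi=h_f(z_i)$. Here the $Y_i'\sim q$ are fresh labels. This gives
$$\mathbb E\sup_{\mathcal U_s}\pm\Big(\sum_iv_u(x_i)-\|u\|^2\Big)\le4\rho,\qquad \mathbb E_P\sup_{u_f\in\mathcal U_s}\sum_i\big(h_f(z_i)-\mathbb E_Ph_f\big)\le\frac{2\rho}\pi.$$
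The two signed suprema are nonnegative, so their sum bounds $D_s$. The second claim follows from **P5**. ∎

Set $\eta=1/64$, and suppose that $\omega_Q(s)\le\eta s$. Then $\mathbb ED_s\le s/4$, and so $\mathbb E\sup_{\mathcal U_s}\sum_iv_u(x_i)\le5s/4$.

By **P1**, we may take $V=3s/\pi$ in **F1** for $M_s$ and $Z_s$, under either law. The same choice works for $D_s$, because $(v_u-\mathbb Ev_u)^2\le v_u+\mathbb Ev_u$. Hence there is an absolute constant $C_0\ge32$ such that, for $F\in\{M_s,D_s,Z_s\}$, $\mu\in\{P,Q\}$ and $r\ge1$,
$$\mu^m\big(|F-\mathbb E_\mu F|>\Lambda(s,r)\big)\le e^{-r},\qquad \Lambda(s,r)=C_0\big(\sqrt{sr/\pi}+r\big).\tag{8}$$
Choose an absolute constant $L$ with $C_0(L^{-1/2}+L^{-1})\le\eta/8$. Then
$$\Lambda(s,r)\le\eta s/8\quad\text{whenever } s\ge Lr/\pi.\tag{9}$$

For $t\ge1$, define the deterministic radii
$$s_0=\min\{s\ge Lt/\pi:\omega_Q(s)\le\eta s\},\qquad s_1=\min\{s\ge s_0:\omega_P(s)\le\eta s\}.$$
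Inequality (8) applies to every $s\ge s_0$.

**Lemma 2.** *If $M_s\le2\eta s$ and $D_s\le s/2$, then $Z=Z_s\le s$. Moreover, for $\mu\in\{P,Q\}$,*
$$0\le\mathbb E_\mu Z-\mathbb E_\mu Z_{s_1}\le3L/\pi.$$

*Proof.* Suppose $\|u_f\|^2=as$ with $a>1$. Applying the two hypotheses to $u_f/\sqrt a$ gives
$$\sum_iu_f(z_i)\le2\eta s\sqrt a\le as/32,\qquad \sum_iv_{u_f}(x_i)\ge as/2.$$
By **P2**, $\sum_ih_f(z_i)<0$. Therefore $Z=Z_s\le M_s\le s$.

For $s\ge s_1$, use (8) and (9) with $r=\pi s/L$. The two hypotheses then hold with probability at least $1-2e^{-\pi s/L}$. Since $Z-Z_{s_1}\le s_1\mathbf 1\{Z\ne Z_{s_1}\}+(Z-s_1)_+$,
$$\mathbb E_\mu(Z-Z_{s_1})\le2s_1e^{-\pi s_1/L}+\int_{s_1}^\infty2e^{-\pi s/L}\,ds\le3L/\pi.\qquad∎$$

Let $\mathcal G$ be the event on which all of the following hold:

- On both samples, $M_{s_1}$, $D_{s_1}$ and $Z_{s_1}$ are within $\Lambda(s_1,t)$ of their means.
- On $S'$, $M_{s_0}$ and $D_{s_0}$ are within $\Lambda(s_0,t)$ of their means.
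- $K(S)$ and $K(S')$ are at most $2(c+t)$.

By (8) and **F2**, $\Pr(\mathcal G)\ge1-10e^{-t}$. This uses only the marginal laws of the two samples. Note that $2(c+t)\le3t/\pi$.

The next lemma bounds the unknown radii by the observed fits.

**Lemma 3.** *On $\mathcal G$, we have $s_0\lesssim m\hat N+t/\pi$ and $s_1\lesssim m\hat J+t/\pi$.*

*Proof.* The first claim is immediate if $s_0=Lt/\pi$. Otherwise, continuity gives $\omega_Q(s_0)=\eta s_0$. By (9), $M_{s_0}(S')\ge7\eta s_0/8$ and $D_{s_0}(S')\le s_0/2$. Thus some $u\in\mathcal U_{s_0}$ satisfies
$$\sum_iu(z_i')\ge\eta s_0/2,\qquad\sum_iv_u(x_i')\le2s_0.\tag{10}$$
Applying **P4** to $\eta u/8$ yields
$$m\hat N+K(S')\ge\frac{\eta^2s_0}{16}-\frac{\eta^2s_0}{32}=\frac{\eta^2s_0}{32},$$
which proves the first claim.

If $s_1=s_0$, the second claim follows from $\hat N\le\hat J$. Otherwise $\omega_P(s_1)=\eta s_1$, and the same argument on $S$ gives $m\hat I_{\mathcal W}(S)+K(S)\ge\eta^2s_1/32$. ∎

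### C.2 Proof of Theorem 1 and Its Corollaries

Take $t=\log(12/\delta)$, so that $t/\pi\le3m\tau$. Work on $\mathcal G$. By (9) and Lemma 2, $Z=Z_{s_1}$ on both samples. By **P5** and the second part of Lemma 2,
$$m\,|\widehat{IG}_{\mathcal V}-IG^m_{\mathcal V}|\le2B\big(2\Lambda(s_1,t)+3L/\pi\big)+3t/\pi.$$
Lemma 3 gives $s_1\lesssim m(\hat J+\tau)$, and hence
$$\Lambda(s_1,t)\lesssim m\sqrt{(\hat J+\tau)\tau}.\tag{11}$$
Since $B\ge\log2$, this proves the two-sided bound and (2).

If $\hat J\ge\tau$, then (3) follows from (2). If $\hat J<\tau$, it follows from $\widehat{IG}_{\mathcal V}\le\hat J\le\sqrt{\hat J\tau}$ and $I_{\mathcal V}\ge0$. ∎

*Proof of Corollary 1.1.* A cover of $\mathcal V$ covers every $\mathcal V_j$. Apply (2) to each family at level $\delta/k$, and note that $I_{\mathcal V_j}\le I_{\mathcal V}$ by **P5**. ∎

*Proof of Corollary 1.2.* Here $IG^m_{\mathcal V}=0$. Since $q\in\mathcal W$,
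$$e^{m\hat I_{\mathcal W}(S)}\le\sup_{f\in\mathcal W}\prod_i\frac{f[x_i](y_i)}{q(y_i)}.$$
Under independence, the right side has mean at most $e^{R_m}$. Markov's inequality on both samples gives $m\hat J\le2R_m+2\log(4/\delta)$ with probability at least $1-\delta/2$. Combine this with Theorem 1 at level $\delta/2$. ∎

### C.3 Proof of Theorem 2

Keep the same $t$. On $\mathcal G$, **P5** gives
$$m\widehat{IG}_{\mathcal V}\le2B\big(\mathbb E_PZ_{s_1}-\mathbb E_QZ_{s_1}+2\Lambda(s_1,t)\big)+3t/\pi.\tag{12}$$
Define the statistic
$$\Theta=\min\{r\ge1:Z_{s_1}-\mathbb E_QZ_{s_1}\le\Lambda(s_1,r)\}.$$
By (8), $Q^m(\Theta>r)\le e^{-r}$ for $r\ge1$. Hence $\mathbb E_Qe^{\Theta/2}\le e^{1/2}+e^{-1/2}<e$. Since $\mathrm{KL}(P^m\|Q^m)=mI(X;Y)$, **F4** gives $\mathbb E_P\Theta\le2mI(X;Y)+2$. The function $\Lambda(s_1,\cdot)$ is increasing and concave, so
$$\mathbb E_PZ_{s_1}-\mathbb E_QZ_{s_1}\le\Lambda\big(s_1,\,2mI(X;Y)+2\big).$$
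Substituting into (12) and using Lemma 3 proves (4).

For (5), **P5** and Lemma 1 give, on $\mathcal G$,
$$m\hat I_{\mathcal V}(S)\le2BZ_{s_1}(S)\le mI_{\mathcal V}+\frac{8B}\pi\,\omega_Q(s_1)+2B\Lambda(s_1,t).$$
By (6) and Lemma 3,
$$\omega_Q(s_1)\le\eta\sqrt{s_0s_1}\lesssim m\sqrt{(\hat J+\tau)(\hat N+\tau)}.$$
Together with (11), this proves (5). ∎

### C.4 Proof of Theorem 3 and Corollary 3.1

Take $t=c+\log(12/\delta)$, so that again $t/\pi\le3m\tau$. We use a multiclass version of the coupling in Tolstikhin et al. (2015).

*The coupling.* Draw i.i.d. labels $y_i''\sim q$ independently of $S$. The sample $S''=((x_i,y_i''))_i$ has law $Q^m$. Let $n_y$ and $n_y''$ be the label counts in $S$ and $S''$.

Whenever $n_y''>n_y$, select uniformly $n_y''-n_y$ of the positions labeled $y$ in $S''$, independently across $y$. Let $\Gamma$ be the set of selected positions. Fill $\Gamma$ with the missing labels in uniformly random order, and call the result $S'$. Given $S$, the labels of $S'$ are exchangeable and have counts $(n_y)$. Thus $S'$ is a uniform shuffle of $S$, and $K(S')=K(S)$.

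*The cost of the coupling.* Condition on a pair $(S,S'')$ for which $\mathcal G$ holds, with $S''$ as the second sample. Let $\rho_i$ be the conditional probability that $i\in\Gamma$. Using $\sum_y(\sqrt{\hat q(y)}-\sqrt{q(y)})^2\le\mathrm{KL}(\hat q\|q)$ and $t\ge c$,
$$\sum_i\rho_i^2=\sum_{y:\,n_y''>n_y}\frac{(n_y''-n_y)^2}{n_y''}\le4\sum_y\Big(\sqrt{n_y''}-\sqrt{n_y}\Big)^2\le8\big(K(S)+K(S'')\big)\le64t.$$

Fix $s\in\{s_0,s_1\}$ and $u\in\mathcal U_s$, where $u$ may depend on $(S,S'')$. Let $a_i=\operatorname{osc}u(x_i,\cdot)\in[0,1]$. Since $D_s\le s/2$, **P1** gives $\sum_ia_i^2\le4s/\pi$. By Cauchy–Schwarz, $\sum_i\rho_ia_i\le16\sqrt{st/\pi}$.

Apply **F3** within each label, and use $e^a\le1+2a$ on $[0,1]$. This gives
$$\mathbb E\exp\Big(\sum_{i\in\Gamma}a_i\Big)\le\exp\Big(2\sum_i\rho_ia_i\Big).$$
Hence, with conditional probability at least $1-e^{-t}$,
$$\sum_{i\in\Gamma}a_i\le32\sqrt{st/\pi}+t\le\Lambda(s,t).\tag{13}$$
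The left side bounds the change in $\sum_iu$ between $S''$ and $S'$. If $u=u_f$, it also bounds the change in $\sum_ih_f$.

*Conclusion.* We apply (13) twice.

First, if $s_0>Lt/\pi$, choose $u\in\mathcal U_{s_0}$ with $\sum_iu(z_i'')\ge3\eta s_0/4$. By (9) and (13), it satisfies (10) on $S'$. So Lemma 3 holds with the shuffled $\hat N$ and $\hat J$.

Second, choose $f$ with $u_f\in\mathcal U_{s_1}$ that attains $Z_{s_1}(S'')$ to within $\Lambda(s_1,t)$. Then (13) gives
$$Z(S')\ge\mathbb E_QZ_{s_1}-3\Lambda(s_1,t).$$

Thus, with probability at least $1-12e^{-t}\ge1-\delta$, Lemma 3 holds and (12) holds with $4\Lambda$ in place of $2\Lambda$. By Lemma 2 and **P5**, this gives $\widehat{IG}_{\mathcal V}\le IG^m_{\mathcal V}+\mathcal E(\tau)$, and hence (2) and (3). The proofs of (4) and (5) are unchanged. ∎

*Proof of Corollary 3.1.* The subfamily $\mathcal V_0=\{f\in\mathcal V:\log f\ge-B\}$ is predictive. It contains $q$ because $\pi\ge1/m$, and it contains the smoothed version of every $f\in\mathcal V$. Smoothing increases each loss by at most $\log(1+1/m)\le1/m$. Passing from $\mathcal V$ to $\mathcal V_0$ therefore changes $I$ and $\hat I$ by at most $1/m$, and both forms of VI-Growth by at most $2/m$. Apply the theorems to $\mathcal V_0$ and absorb these terms into $C$. Inequality (3) follows from (2) as before. ∎

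## D Proof of Theorem 4

Let $\alpha=e^{-B}$, $\gamma=\log(2(1-\alpha))$ and $b=\log(e^B-1)\ge B-0.15$. For $r\in[0,1]$, define
$$G(r)=\max_{\theta\in[\alpha,1-\alpha]}\big[\log2+r\log\theta+(1-r)\log(1-\theta)\big],\qquad d(r)=\mathrm{KL}\big(\mathrm{Ber}(r)\,\|\,\mathrm{Ber}(\tfrac12)\big).$$
The function $G$ is continuous, convex and symmetric about $1/2$. It equals $\gamma-br$ on $[0,\alpha]$ and $d(r)$ on $[\alpha,1/2]$. We will also use $d(1/2-\varepsilon)\le4\varepsilon^2$.

**Construction for (a)–(c).** Let $X$ be uniform on $[0,1)$, and let $Y\in\{-1,1\}$. For a parameter $\nu\le1/2$, let $\Pr(Y=-1\mid X)$ equal $\nu$ on $[0,p)$, $1-\nu$ on $[p,2p)$, and $1/2$ elsewhere. Then $q$ is uniform and $I(X;Y)=2p\,d(\nu)$.

Cut $[0,p)$ into $m^3$ equal cells, and let $k=\lfloor\kappa mp\rfloor$ for a parameter $\kappa\le1/2$. Let $F$ be a union of at most $k$ cells, and let $\theta\in[\alpha,1-\alpha]$. The predictor $f_{F,\theta}$ gives the label $-1$ probability

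- $\theta$ on $[0,p)\setminus F$,
- $1-\theta$ on $F$,
- $1/2$ on all other inputs, including $\varnothing$.

Let $\mathcal V$ consist of these predictors and all constants with probabilities in $[\alpha,1-\alpha]$. Tempering only moves $\theta$, or the constant, within this interval. So $\mathcal V$ is its own cover.

Suppose $n=n_-+n_+$ sample points fall in $[0,p)$, where $n_\pm$ counts those with label $\pm1$. With probability tending to one, they occupy distinct cells. The number of them whose label receives probability $\theta$ then ranges from $(n_--k)_+$ to $n-(n_+-k)_+$ as $F$ varies. Constant predictors contribute at most $K=O_P(1)$. By convexity and symmetry of $G$,
$$m\hat I_{\mathcal V}=n\,G\Big(\frac{(\min\{n_-,n_+\}-k)_+}{n}\Big)+O_P(1).\tag{14}$$
Since $F$ occupies a vanishing fraction of $[0,p)$, we obtain the following limits, the first two in probability:
$$\frac{\hat I_{\mathcal V}(S)}p\to G((\nu-\kappa)_+),\qquad\frac{\hat I_{\mathcal V}(S')}p\to G(\tfrac12-\kappa),\qquad\frac{I_{\mathcal V}}p\to G(\nu).\tag{15}$$
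For each choice of parameters below, the limit of $\hat J/p$ is at least $\min\{2d(\alpha),\gamma\}>0.5$ and at most $2\log2<1.4$.

**(a)** Take $\nu=1/2$ and $\kappa=(1-\alpha)/2$, so that $I_{\mathcal V}=0$. The argument of $G$ in (14) tends to $\alpha/2$, where $G$ is linear. Put $\Delta=n_+-n_-$, and let primes refer to $S'$. Then
$$m\widehat{IG}_{\mathcal V}=\big(\gamma-\tfrac b2\big)(n-n')+\tfrac b2\big(|\Delta|-|\Delta'|\big)+O_P(1).$$
The first term is nonnegative with probability at least $1/2$. Conditionally on $(n,n')$, the pair $(\Delta,\Delta')/\sqrt{mp}$ converges to independent standard normals $(\xi,\xi')$. With $w=\sqrt{\log(1/\delta)}$, it follows that
$$\liminf_m\Pr\Big(\widehat{IG}_{\mathcal V}\ge\tfrac b2w\sqrt{p/m}\Big)\ge\tfrac12\Pr(|\xi'|\le1)\Pr(|\xi|>w+1).$$
The right side is $\delta^{1/2+o(1)}$ as $\delta\to0$, so it exceeds $\delta$ for small $\delta$. Finally, $\frac b2\sqrt p\ge\frac B5\sqrt{\hat J}$ whenever $\hat J\le1.4p$.

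**(b) and (c)** For (b), take $\nu=1/2-\varepsilon$ and $\kappa=(1-\alpha)/2$. For (c), take $\nu=\kappa=\varepsilon$. In both cases, (15) gives
$$\frac{\widehat{IG}_{\mathcal V}-I_{\mathcal V}}p\to b\varepsilon-d(\tfrac12-\varepsilon)\ \ge\ (b-2\alpha)\varepsilon\ \ge\ \tfrac34B\varepsilon.$$
In (b), $I(X;Y)=2p\,d(1/2-\varepsilon)\le8p\varepsilon^2$. In (c), $\hat N/p\to d(1/2-\varepsilon)\le4\varepsilon^2$. Both claims follow because $\frac15\sqrt{1.4\cdot8}<\frac34$.

**(d)** Let $X$ be uniform on $[0,1)$ and independent of $Y$, with $q(-1)=\pi$. Cut $[0,1)$ into $2m^3$ equal cells. Consider the predictors that give probability $1-\alpha$ to one chosen label in each cell and predict $q$ on $\varnothing$. Allow the label $+1$ to be chosen in at most
$$k=\lfloor(1-\zeta)m(1-\pi)/2\rfloor$$
cells of $[0,1/2)$, where $\zeta>0$ is fixed. Let $\mathcal V$ consist of these predictors and the constants above.

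Let $T$ count the sample points with $x_i<1/2$ and $y_i=+1$. With probability tending to one, all sample points occupy distinct cells and $T>k$. The best cellwise predictor then has total loss $-m\log(1-\alpha)+b(T-k)$. Since
$$-\log(1-\alpha)\le-\log(1-\pi)<H(q),$$
for small $\zeta$ it beats every constant with probability tending to one. Up to a deterministic term and an $O_P(1)$ error, $m\hat I_{\mathcal V}$ therefore equals
$$\sum_i\big[-\log q(y_i)-b\,\mathbf 1\{x_i<\tfrac12,\ y_i=+1\}\big].$$
Conditioning on $y_i$ shows that each summand has variance at least $(1-\pi)b^2/4\ge b^2/8$. By the central limit theorem, $\sqrt m\,\widehat{IG}_{\mathcal V}$ has a centered normal limit with standard deviation at least $b/2\ge B/3$.

Finally, any cover contains $q$, so
$$\hat J\le2H(q)+o_P(1)\le2\pi\log(e/\pi)+o_P(1).\qquad∎$$
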